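# Dynamic Importance Weighting from Loss Values: Dimension-Free Test-Risk Guarantees with Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Dynamic importance weighting* (DIW) corrects joint distribution shift while seeing a small validation set only through loss values. Each example reveals one number per model, and the same examples are reused at every step. We show that this feedback nevertheless suffices to optimize the test risk, however many parameters the model has. Let the loss be smooth and 1-Lipschitz in the parameters, and let the Kullback–Leibler divergence of the test distribution from the training distribution be at most $K$, where $K\ge1$. We give a variant of DIW whose weighted training gradient tracks the *true test gradient* throughout training. With $T$ rounds, $n$ validation examples and a known training distribution, its time-averaged squared error is $O(K/T+(\sqrt K\log n+\log^3n)/n)$. Using fresh training mini-batches of size $m$ instead adds $O(B/m)$ if the density ratio is at most $B$. For nonnegative, possibly nonconvex losses, this yields approximate stationary points of the test risk. Conversely, every learner that uses only loss values has worst-case squared gradient norm $\Omega(\min\{1,K/T+1/n\})$. For convex losses on the unit ball and a known training distribution, the minimax excess test risk is $\Theta(\min\{1,\sqrt{K/T+1/n}\})$, with no logarithmic gap.

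## I. Introduction

Under *joint distribution shift*, the training and test laws of an input–label pair differ in an unspecified way. *Importance weighting* (IW) [3] responds with *weight estimation* (WE) from a few validation examples, followed by *weighted classification* (WC). To make this work for deep models, Fang et al. [2] introduced *dynamic IW* (DIW), which alternates the two steps and can perform WE on scalar loss values. Their *accelerated DIW* (ADIW) [1] carries the weights over between iterations and improves them by one gradient step at a time.

The convergence theorem of [1] concerns the weighted *training* objective. A guarantee for the *test* risk faces two obstacles.

**Information Limitations.** Matching losses does not match gradients. For example, a linear logistic model at the origin gives every example the same loss, so all normalized weights match perfectly. Gradients can be recovered from the losses of perturbed models, but zeroth-order optimization generally pays a factor equal to the number of parameters [4].

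**Reuse Limitations.** Each model depends on earlier validation losses, so WE can overfit the validation set. The standard remedy adds noise, and answers $T$ adaptive queries on $n$ examples with squared error about $\sqrt T/n$ [6], [7]. For $T\approx\epsilon^{-2}$ steps at accuracy $\epsilon$, it needs $\epsilon^{-3}$ examples. Evaluating a single fixed model needs only $\epsilon^{-2}$.

We overcome both obstacles with *probed DIW* (PDIW). Like ADIW, it takes one warm-started WE step per round and never differentiates a validation loss. It matches the *change* in loss under a random perturbation of the model. It also reweights the validation examples themselves, to cancel the bias caused by their reuse.

Our results assume a smooth Lipschitz loss and a Kullback–Leibler (KL) divergence of at most $K$. On the training side, they need either the training distribution or fresh mini-batches and a bounded density ratio.

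- **Algorithmic.** PDIW tracks the test gradient to root-mean-square accuracy $\epsilon$, averaged over rounds. It uses $O(K/\epsilon^2)$ passes over $\widetilde O(\sqrt K/\epsilon^2)$ validation examples, in any dimension.
- **Optimality.** Every loss-value learner needs $\Omega(K/\epsilon^2)$ passes and $\Omega(1/\epsilon^2)$ examples. For convex losses and a known training distribution, one learner attains both bounds at once.
- **Comparative.** There are nonconvex problems that PDIW solves given the training distribution, while neither that distribution alone nor unrestricted access to the validation set alone suffices.

The closest earlier technique is private multiplicative weights [8], in its versions with a public prior [9] and with vector queries [10]. The algorithm of [10] is dimension-free. However, it reads full gradients, and turning its privacy guarantee into a population guarantee gives a sample size of order $\epsilon^{-3}$.

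Section II fixes the setting, and Section III presents PDIW and its main guarantee. Section IV derives test-risk bounds, and Section V gives lower bounds. The appendices contain further related work and all proofs.

## II. Background

### A. Problem Setting

Write $z=(x,y)$, and let $P$ and $Q$ be its training and test distributions. For a measure $\nu$, let $\nu f=\int f\,d\nu$. The test risk of a model $\theta\in\mathbb R^d$ is $R(\theta)=Q[\ell(\theta;\cdot)]$. The validation set consists of $n\ge2$ independent draws $v_1,\dots,v_n$ from $Q$. Throughout, $c$ and $C$ denote positive absolute constants.

**Assumption 1.** For every $z$, the gradient $\nabla\ell(\cdot\,;z)$ is $L$-Lipschitz and has norm at most $G$.

**Assumption 2.** $\mathrm{KL}(Q\|P)\le K$ for a known $K\ge1$.

We consider two ways of accessing the training data.

(i) *Mini-batch access.* Round $t$ receives $m$ fresh draws from $P$, with empirical measure $\widehat P_t$. Here we also assume $dQ/dP\le B$ for a known $B$. One may then take $K=\max\{1,\log B\}$.

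(ii) *Population access.* $P$ is known, which models an unlimited training set. Here we set $\widehat P_t=P$, $B=\infty$ and $B/m=0$.

### B. Learning from Loss Values

With the loss-value transformation, DIW and ADIW see the validation set through the vectors $(\ell(\theta;v_i))_{i\le n}$. A *$T$-round loss-value learner* is any randomized algorithm that observes this vector for two adaptively chosen models per round, and has no other access to the validation set. It knows $\ell$ and may use its training data freely.

## III. Probed Dynamic Importance Weighting

### A. Weighting the Training Data

At the current model $\theta_t$, draw a Gaussian probe $u_t=(u_t',u_t'')\sim N(0,I_{d+1})$, as in [13]. Define the scalar transformation
$$
f_t(z)=\frac1{\sqrt2}\Big(\frac{\langle u_t',\nabla\ell(\theta_t;z)\rangle}{G}+u_t''\Big).\tag{1}
$$
On validation examples, the inner product is replaced by $[\ell(\theta_t+\rho u_t';z)-\ell(\theta_t;z)]/\rho$ for a small $\rho>0$. This takes two loss values.

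The training weights are $w_t=\min\{e^{h_t},B\}$. Let $\psi(x)=\int_{-\infty}^x\min\{e^s,B\}\,ds$, so that $w_t=\psi'(h_t)$. For a probability measure $\nu$, put
$$
\Phi_\nu(h)=\nu h-P[\psi(h)]+1.\tag{2}
$$
This is a capped, unnormalized form of the KL importance estimation objective [11]. Each round moves $h_t$ along $f_t$ so as to increase $\Phi_Q$. Because of the warm start, $h_t$ accumulates all past probes and need not be a function of the current loss.

### B. Weighting the Validation Data

The step above needs an estimate of $Qf_t$. Let $J=\lceil\log_2n\rceil$, and form disjoint validation blocks $V_0,\dots,V_J$ of size $N=\lfloor n/(J+1)\rfloor$. Denote their empirical measures by $\widehat Q_0,\dots,\widehat Q_J$.

Block $j$ is read with noise variance proportional to $2^j$. Thus $V_0$ gives precise but overfitted answers, while $V_J$ gives almost unbiased but very noisy ones. Between consecutive blocks we learn a correction $r_{t,j}$ by ascent on
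$$
\Psi_j(r)=\widehat Q_j[r-r^2/2]+\widehat Q_{j-1}[-r-r^2/2].\tag{3}
$$
This is a reparameterization of relative least-squares importance fitting [12]. Our estimate of $Qf$ is
$$
\widetilde Q_tf=\widehat Q_0f+\sum_{j=1}^J(\widehat Q_{j-1}+\widehat Q_j)[r_{t,j}f].\tag{4}
$$
All blocks have the same law, so a correction can be large only if the blocks have been overfitted. Conversely, small corrections let us release (4) with little noise, because it then barely depends on the later blocks. The proof makes this circular argument quantitative.

### C. The PDIW Algorithm

Set
$$
\sigma^2=\frac{288(T+N)}{N^2},\qquad \sigma_j^2=2^j\sigma^2,\qquad \eta_j=\frac1{N\sigma_j^2},\qquad \eta=10^{-3}\min\Big\{1,\frac{N\sqrt K}T\Big\}.
$$
Let $\chi$ clip a number to $[-\tau,\tau]$, where $\tau=\max\{1,\sigma\}$. Let the $\xi_{t,j}$ be independent standard normal variables.

> **Algorithm 1 (PDIW).** Start from $h_1=0$ and $r_{1,j}=0$. For $t=1,\dots,T$:
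>
> 1. `receive` $\theta_t$ from WC, then `draw` $\widehat P_t$ and $u_t$.
> 2. `compare` consecutive blocks: for $j=1,\dots,J$,
> $$a_{t,j}=\widehat Q_j[(1-r_{t,j})f_t]-\widehat Q_{j-1}[(1+r_{t,j})f_t]+\sigma_j\xi_{t,j}.$$
> 3. `compare` validation and training data:
> $$a_{t,0}=\widetilde Q_tf_t-\widehat P_t[w_tf_t]+\sigma\xi_{t,0}.$$
> 4. `update` $r_{t+1,j}=r_{t,j}+\eta_ja_{t,j}f_t$ and $h_{t+1}=h_t+\eta\,\chi(a_{t,0})f_t$.
> 5. `return` $g_t$, the projection of $\widehat P_t[w_t\nabla\ell(\theta_t;\cdot)]$ onto the ball of radius $G$.

The *transcript* consists of the probes, the mini-batches, the answers $a_{t,j}$ and an independent random seed. A *WC rule* is any measurable way of choosing $\theta_t$ from the transcript before round $t$. Gradient descent and Adam, run on $g_1,g_2,\dots$, are examples.

### D. Convergence Analysis

**Theorem 1 (Tracking the test gradient).** *Suppose Assumptions 1 and 2 hold, with either kind of training access. There is a fixed polynomial $p$ such that, if $0<\rho\le G/(L\,p(n,T,d))$, then for every WC rule*
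$$
\frac1T\sum_{t=1}^T\mathbb E\|g_t-\nabla R(\theta_t)\|^2\le CG^2\mathcal E,
\qquad
\mathcal E=\frac KT+\frac{\sqrt K\log n+\log^3n}{n}+\frac Bm .
$$

The proof is in Appendix B. The dimension and the smoothness constant affect only the probe length $\rho$. The last term of $\mathcal E$ is the usual variance bound for a mini-batch gradient with the *true* importance weights. The middle term does not grow with $T$, so the validation set can be reused for any prescribed number of rounds.

## IV. Instantiations for the Test Risk

### A. Nonconvex Models

**Corollary 2.** *In the setting of Theorem 1, let $\ell\ge0$, and draw $\hat\theta$ uniformly from $\theta_1,\dots,\theta_T$.*

*(a) If $\theta_1$ is fixed and $\theta_{t+1}=\theta_t-g_t/L$, then*
$$\mathbb E\|\nabla R(\hat\theta)\|^2\le 2LR(\theta_1)/T+CG^2\mathcal E.$$

*(b) With population access, let WC train until $\|P[w_t\nabla\ell(\theta_t;\cdot)]\|\le G/\sqrt T$ in each round. Then*
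$$\mathbb E\|\nabla R(\hat\theta)\|^2\le CG^2\mathcal E.$$

### B. Convex Models

For convex losses, the extra factors in the validation term can be removed.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $P$ is known, and $\ell$ is convex in $\theta$. Let $\Theta$ be a ball of radius $D$. There is a $T$-round loss-value learner whose output $\hat\theta\in\Theta$ satisfies*
$$
\mathbb ER(\hat\theta)-\min_\Theta R\le CGD\sqrt{K/T+1/n}.
$$

This learner combines the training-side update of PDIW with iterative localization [14]. It uses only *average* validation losses. Both results are proved in Appendix C.

## V. Lower Bounds

**Theorem 4.** *Let $K\ge1$. Consider problems with $G=1$, $L\le1$, $d\le8T+4$ and $dQ/dP\le e^K$. Every $T$-round loss-value learner, even one that knows $P$, satisfies*
$$
\mathbb E\|\nabla R(\hat\theta)\|^2\ge c\min\{1,K/T+1/n\}
$$
*on some such problem with $\ell\ge0$ and $R(0)\le1$. If its output lies in the unit ball $\Theta$, then on some such problem with a convex loss,*
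$$
\mathbb ER(\hat\theta)-\min_\Theta R\ge c\min\{1,\sqrt{K/T+1/n}\}.
$$

Thus Theorem 3 is minimax optimal up to a constant, and the term $K/T$ in Corollary 2 is optimal. If $K\le\log^4n$, the whole bound in Corollary 2(b) is optimal up to a factor $O(\log^3n)$. Taking $K=T$ shows that a number of rounds proportional to $d$ is necessary when the divergence is unrestricted.

The goal set in [1] is to outperform training on the validation set alone. The next result shows that Corollary 2(b) needs both sources of data.

**Proposition 5.** *For every $n$, there are a nonnegative loss with $d=1$, $G=1$, $L=2$ and a family of pairs $(P,Q)$ with $dQ/dP\le2$ such that the following holds. Any learner that has only the $n$ validation examples, with unrestricted access, has $\mathbb E|R'(\hat\theta)|^2\ge1/48$ on some pair. The same is true of any learner that has only $P$.*

On this family, Corollary 2(b) with $T=n$ gives $O(\log^3n/n)$. The initial risk in the construction is doubly exponential in $n$, so the separation concerns information rather than running time. Both lower bounds are proved in Appendix D.

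## VI. Conclusions

For smooth Lipschitz losses and sufficient training data, validation loss values are enough to track the test gradient under any joint shift of bounded KL divergence. That divergence, rather than the number of parameters, determines how many evaluations are needed.

The guarantees are for PDIW, not for ADIW as published, and we report no experiments. Computing the weight of a training example takes one directional derivative for each earlier round, which is more expensive than in ADIW. For nonconvex losses we obtain stationarity only, and a factor $\sqrt K\log n+\log^3n$ remains between the upper and lower bounds in the validation term.

## Appendix A. Discussion of Related Approaches

**Zeroth-Order Optimization.** Weak dependence on the dimension is known when the Hessian has low effective rank [16], [17]. Auxiliary gradients help when they are close to, or aligned with, the target gradient [18], [19], and they can serve as control variates [20]. We need no such conditions: our training and test gradients may point in opposite directions. Accumulating gradient sketches over time is the idea behind SEGA [21], which stores them in parameter space. PDIW stores them in the example weights.

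**Example Reweighting.** Learning to reweight [23] uses validation gradients. Hiranandani et al. [22] fit weights in a fixed finite basis by evaluating perturbed classifiers on a validation set. A bounded density ratio with a few trusted examples is the stochastic form of the semi-verified model [24].

**Adaptive Data Analysis.** Checking one sample against another goes back to the reusable holdout [5]. We measure information by the leave-one-out KL argument of [7]. The chain of corrections in (4) is what improves the squared error of the noisy answers from $\sqrt T/n$ to $\widetilde O(1/n+T/n^2)$. Unlike the bounds of [6], [7], ours is an average over rounds and does not control the worst round.

## Appendix B. Proof of Theorem 1

Rescale so that $G=1$. We first use the exact derivative in (1) on all examples, and treat finite differences at the end. Put
$$
\phi_t=(\nabla\ell(\theta_t;\cdot),1)/\sqrt2,\qquad q_t=\widetilde Q_t\phi_t .
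$$
Then $\|\phi_t\|\le1$ and $f_t=\langle u_t,\phi_t\rangle$. The functions $\phi_t$, $h_t$ and $r_{t,j}$ are determined by the transcript before round $t$. By induction, $\sup_z|r_{t,j}(z)|$ is bounded by a polynomial in the norms of the Gaussian variables. It therefore has finite moments.

**Lemma 6.** $\frac1T\sum_t\mathbb E\|q_t-Q\phi_t\|^2\le148(J+1)^2/N$.

*Proof.* Define the residual vectors
$$
e_{t,j}=\widehat Q_j[(1-r_{t,j})\phi_t]-\widehat Q_{j-1}[(1+r_{t,j})\phi_t].
$$
Then $a_{t,j}=\langle u_t,e_{t,j}\rangle+\sigma_j\xi_{t,j}$. Summing over $j$ gives
$$
q_t=\widehat Q_J\phi_t-\sum_{j=1}^Je_{t,j}.\tag{5}
$$
Let $\mathcal T$ be the full transcript, and let $v_{-i}$ be the validation set without $v_i$. Writing $I$ for mutual information, set
$$
I_j=\frac1N\sum_{i\in V_j}I(v_i;\mathcal T\mid v_{-i}),\qquad
\beta_j=\max_{t\le T+1}\mathbb E(\widehat Q_{j-1}+\widehat Q_j)[r_{t,j}^2].
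$$
Also set $A=\max_{0\le j\le J}2^jI_j$ and $\gamma=2T/(N\sigma)^2\le1/144$. We use the conventions $r_{t,0}=r_{t,J+1}=0$ and $\beta_0=\beta_{J+1}=0$.

*a) Bounding the ascent.* Since $\Psi_j$ is quadratic,
$$
\Psi_j(r_{t+1,j})-\Psi_j(r_{t,j})
=\eta_ja_{t,j}\langle u_t,e_{t,j}\rangle-\tfrac12\eta_j^2a_{t,j}^2(\widehat Q_{j-1}+\widehat Q_j)[f_t^2].
$$
Average over $u_t$ and $\xi_{t,j}$. The first term has mean $\eta_j\|e_{t,j}\|^2$. The Gaussian fourth-moment formula gives $\mathbb E[a_{t,j}^2f_t(z)^2]\le3\|e_{t,j}\|^2+\sigma_j^2$. Since $\eta_j\le1/6$ and $T\eta_j^2\sigma_j^2=2^{-j}\gamma/2$, we obtain for $t\le T$
$$
\mathbb E\Psi_j(r_{t+1,j})\ge\frac{\eta_j}2\sum_{s\le t}\mathbb E\|e_{s,j}\|^2-2^{-j}\frac\gamma2.\tag{6}
$$

*b) Bounding the objective by information.* Let $p_j$ be the joint density of $\mathcal T$ and a uniformly chosen example of $V_j$. Let $p_*$ be the density of $\mathrm{Law}(\mathcal T)\otimes Q$, with respect to a common dominating measure. Convexity of KL and independence of the examples give
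$$
\int(\sqrt{p_j}-\sqrt{p_*})^2\le\mathrm{KL}(p_j\|p_*)\le I_j .
$$
Consequently,
$$
\int\frac{(p_j-p_{j-1})^2}{p_j+p_{j-1}}\le2\int(\sqrt{p_j}-\sqrt{p_{j-1}})^2\le4(I_{j-1}+I_j)\le12A\,2^{-j}.
$$
Regard $r=r_{t+1,j}(z)$ as a function of $(\mathcal T,z)$. By the arithmetic–geometric mean inequality,
$$
\mathbb E\Psi_j(r)=\int\Big[(p_j-p_{j-1})r-\tfrac12(p_j+p_{j-1})r^2\Big]
\le12A\,2^{-j}-\tfrac14\int(p_j+p_{j-1})r^2 .
$$
Combining this with (6) yields
$$
\beta_j\le2^{-j}(48A+2\gamma),\qquad
\sum_{t\le T}\mathbb E\|e_{t,j}\|^2\le N\sigma^2(24A+\gamma).\tag{7}
$$

*c) Bounding information by the corrections.* Fix $i\in V_j$. Delete the terms containing $v_i$ from every answer. This defines a law on transcripts that depends only on $v_{-i}$. The expected KL divergence of the true law from it is an upper bound on $I(v_i;\mathcal T\mid v_{-i})$.

In round $t$, the quantity $f_t(v_i)/N$ occurs in at most three answers:

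- in $a_{t,j}$, if $j\ge1$, with coefficient $1-r_{t,j}(v_i)$;
- in $a_{t,j+1}$, if $j<J$, with coefficient $-1-r_{t,j+1}(v_i)$;
- in $a_{t,0}$, with coefficient $\mathbf 1_{j=0}+r_{t,j}(v_i)+r_{t,j+1}(v_i)$.

Shifting a Gaussian of variance $s^2$ by $x$ costs $x^2/(2s^2)$ in KL. Also, $f_t(v_i)^2$ has mean at most one over $u_t$. The conditional cost of round $t$ is therefore at most
$$
\frac{2}{N^2\sigma^2}\big(2^{-j}+r_{t,j}(v_i)^2+r_{t,j+1}(v_i)^2\big).
$$
The chain rule, averaged over $i\in V_j$, gives
$$
I_j\le\gamma(2^{-j}+\beta_j+\beta_{j+1}).\tag{8}
$$
In particular, $A$ is finite.

*d) Closing the loop.* Substituting (7) into (8) gives $A\le\gamma(1+72A+3\gamma)$. Since $72\gamma\le1/2$, this forces $A\le3\gamma$. Hence
$$
\frac1T\sum_t\mathbb E\|e_{t,j}\|^2\le\frac{148}N,\qquad I_J\le3\gamma2^{-J}\le\frac1N.\tag{9}
$$

*e) The last block generalizes.* Fix $t$. For $i\in V_J$, let $x_i=\phi_t(v_i)-Q\phi_t$, so $\|x_i\|\le2$. Put $\bar x=\frac1N\sum_ix_i$ and $\bar x_{-i}=\bar x-x_i/N$. The vector $\bar x_{-i}$ is determined by $(\mathcal T,v_{-i})$. Pinsker's inequality gives
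$$
\mathbb E\big\|\mathbb E[x_i\mid\mathcal T,v_{-i}]\big\|^2\le2I(v_i;\mathcal T\mid v_{-i}).
$$
Using $\langle x,x'\rangle\le\|x\|^2+\|x'\|^2/4$ and $\|\bar x_{-i}\|^2\le2\|\bar x\|^2+8/N^2$, we get
$$
\mathbb E\|\bar x\|^2\le\frac1N\sum_i\mathbb E\langle x_i,\bar x_{-i}\rangle+\frac4N
\le2I_J+\frac12\mathbb E\|\bar x\|^2+\frac6N .
$$
Thus $\mathbb E\|\widehat Q_J\phi_t-Q\phi_t\|^2\le16/N$. The lemma follows from (5), (9) and Cauchy–Schwarz. ∎

The next lemma analyzes one step on the training side.

**Lemma 7.** *Let $\nu$ be a probability measure, let $h$ be bounded, and let $w=\psi'(h)$. Let $\phi$ have norm at most one and last coordinate $1/\sqrt2$. Put*
$$
M=Pw,\qquad b=\nu\phi-P[w\phi],\qquad H=\min\{\|b\|,\|b\|^2\}.
$$
*For a fixed vector $\hat b$ and independent standard Gaussians $u,\xi$, let $a=\langle u,\hat b\rangle+\sigma\xi$ and $h^+=h+\eta\chi(a)\langle u,\phi\rangle$. Then $M\le3+2H$. If $\eta\tau\le10^{-3}$, then also*
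$$
\mathbb E\Phi_\nu(h^+)-\Phi_\nu(h)\ge\eta\Big(\frac H8-\frac{\|\hat b-b\|^2}2-7\eta\sigma^2M\Big).
$$

*Proof.* The last coordinate of $b$ is $(1-M)/\sqrt2$. Hence $M\le1+\sqrt2\|b\|\le3+2H$.

Let $S=\|\hat b\|^2+\|b\|^2$, $\kappa=\min\{1,\tau/\|\hat b\|\}$ and $\pi=\Pr(|a|\le\tau)$. The standard deviation $s$ of $a$ is at most $\sqrt2\tau/\kappa$. Since $x\mapsto\Pr(|\xi|\le x)$ is concave on $[0,\infty)$ and exceeds $1/2$ at $1/\sqrt2$, we have $\pi\ge\kappa/2$.

The function $\log\psi'$ is 1-Lipschitz, so
$$
\psi(h+x)\le\psi(h)+\psi'(h)x+\psi'(h)(e^{|x|}-1-|x|).
$$
Apply this with $x=\eta\chi(a)f$, where $f=\langle u,\phi(z)\rangle$. By Gaussian integration by parts, the linear part of the change in $\Phi_\nu$ has mean
$$
\eta\,\mathbb E[\chi(a)\langle u,b\rangle]=\eta\pi\langle\hat b,b\rangle=\tfrac12\eta\pi\big(S-\|\hat b-b\|^2\big).
$$
Since $|\eta\chi(a)|\le1$, we have $e^{|x|}-1-|x|\le\eta^2\chi(a)^2e^{|f|}$. Moreover, $\mathbb E\chi(a)^4\le3\min\{s,\tau\}^4$ and $\mathbb Ee^{2|f|}\le2e^2$. By Cauchy–Schwarz, the mean remainder is at most
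$$
7\eta^2M\min\{s,\tau\}^2\le7\eta^2M\big(\sigma^2+\kappa^2\|\hat b\|^2\big).
$$
Using $\kappa\|\hat b\|\le\tau$ and $\tau\ge1$,
$$
M\kappa^2\|\hat b\|^2\le\kappa\|\hat b\|^2+\sqrt2\,\tau\kappa\|b\|\|\hat b\|\le2\tau\kappa S\le4\tau\pi S .
$$
As $28\eta\tau\le1/4$, the mean change in $\Phi_\nu$ is at least
$$
\eta\big(\pi S/4-\|\hat b-b\|^2/2-7\eta\sigma^2M\big).
$$
Finally, $2\pi S\ge\kappa S\ge\min\{\|b\|^2,2\tau\|b\|\}\ge H$. ∎

*Proof of Theorem 1.* The squared error never exceeds 4, and $1/N\le C\log n/n$. We may therefore assume that $\sqrt K/N$ and $B/m$ are at most $10^{-3}$. Then $\eta\sigma^2\le\sqrt K/N\le10^{-3}$, and hence $\eta\tau\le10^{-3}$.

*a) Convergence via a telescoping sum.* Apply Lemma 7 in round $t$ with $\nu=Q$ and $\hat b_t=q_t-\widehat P_t[w_t\phi_t]$. Write $\zeta_t=(\widehat P_t-P)[w_t\phi_t]$, so that $\hat b_t-b_t=q_t-Q\phi_t-\zeta_t$. Given the past and the validation set, $\zeta_t$ has mean zero and second moment at most $BM_t/m$. With $M_t\le3+2H_t$, this gives
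$$
\frac{\mathbb E[\Phi_Q(h_{t+1})-\Phi_Q(h_t)]}\eta
\ge\frac{\mathbb EH_t}{16}-\frac12\mathbb E\|q_t-Q\phi_t\|^2-21\eta\sigma^2-\frac{3B}{2m}.\tag{10}
$$
Let $w^*=dQ/dP\le B$. For every real $x$, we have $w^*x-\psi(x)\le w^*\log w^*-w^*$. Thus $\Phi_Q(h)\le K$ for every $h$, while $\Phi_Q(0)=0$. Summing (10) and using Lemma 6,
$$
\frac1T\sum_t\mathbb EH_t\le C\Big(\frac K{\eta T}+\frac{(J+1)^2}N+\eta\sigma^2+\frac Bm\Big)\le C\mathcal E .
$$
Projection onto the unit ball does not increase the distance to $\nabla R(\theta_t)$. Therefore
$$
\|g_t-\nabla R(\theta_t)\|^2\le\min\{4,\,2\|b_t-\zeta_t\|^2\}\le4H_t+4\|\zeta_t\|^2 .
$$
Since $\mathbb E\|\zeta_t\|^2\le(3+2\mathbb EH_t)B/m$, the theorem holds for exact derivatives.

*b) Finite differences.* The quantities $\theta_t$, $w_t$ and $g_t$ are the same functions of the transcript in the exact and the actual algorithm. Only the validation terms in the means of the answers differ.

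For a given transcript, the two versions of $f_s(v_i)$ are bounded by $\|u_s\|$ and differ by at most $\rho L\|u_s\|^2$. Hence the two versions of $r_{t,j}(v_i)$ are bounded by $\sum_{s<t}|a_{s,j}|\|u_s\|$ and differ by at most $\rho L\sum_{s<t}|a_{s,j}|\|u_s\|^2$.

Under the exact law, (9) gives $\mathbb Ea_{s,j}^2\le\sigma_j^2+148T/N$ for $j\ge1$. By Cauchy–Schwarz, the conditional means of each answer then differ by at most $\rho L\,\mathrm{poly}(n,T,d)$ in expectation. Every answer carries independent Gaussian noise of variance at least $1/n$. Coupling the rounds one at a time, the two transcript laws are within total variation $\rho L\,\mathrm{poly}(n,T,d)$.

For a suitable polynomial $p$, this is at most $1/n$. It changes the expected squared error by at most $4/n$. ∎

## Appendix C. Proofs of Corollary 2 and Theorem 3

*Proof of Corollary 2.* In (a), smoothness gives
$$
R(\theta_{t+1})\le R(\theta_t)-\tfrac1{2L}\|\nabla R(\theta_t)\|^2+\tfrac1{2L}\|g_t-\nabla R(\theta_t)\|^2 .
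$$
Sum over $t$ and apply Theorem 1.

In (b), each $w_t$ is a bounded function, so the weighted training risk is smooth and nonnegative. Gradient descent on it reaches the stated tolerance without consulting the validation set. Then $\|\nabla R(\theta_t)\|^2\le2G^2/T+2\|g_t-\nabla R(\theta_t)\|^2$, and Theorem 1 applies. ∎

*Proof of Theorem 3.* Rescale so that $G=D=1$. As in Appendix B, it suffices to treat exact derivatives.

*a) Tracking the empirical gradient.* Let $\widehat Q$ be the empirical measure of $n'$ validation examples. Run $T'$ rounds of the update of $h_t$, with $\widetilde Q_t$ replaced by $\widehat Q$, and with $B=\infty$, $\sigma^2=1/n'$ and $\eta=10^{-3}$.

Let $\mathbb P$ be the joint law of the transcript and a uniformly chosen validation example. The deletion argument of Lemma 6(c) bounds the information about each example by $T'/(2n'^2\sigma^2)=T'/(2n')$. The variational inequality $\mu h-\mu'e^h+1\le\mathrm{KL}(\mu\|\mu')$ and the chain rule give
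$$
\mathbb E\Phi_{\widehat Q}(h_{T'+1})\le\mathrm{KL}\big(\mathbb P\,\|\,\mathrm{Law}(\mathcal T)\otimes P\big)\le K+\frac{T'}{2n'} .
$$
Lemma 7, with $\nu=\widehat Q$ and $\hat b=b$, now yields for every WC rule
$$
\frac1{T'}\sum_t\mathbb EH_t\le C\Big(\frac K{T'}+\frac1{n'}\Big).\tag{11}
$$

*b) Solving one regularized problem.* Fix a center $\vartheta\in\Theta$ and $\lambda>0$. Let $\theta^\circ$ minimize
$$
F(\theta)=\widehat Q[\ell(\theta;\cdot)]+\tfrac\lambda2\|\theta-\vartheta\|^2
$$
over $\Theta$. By its optimality condition, $\theta^\circ$ lies in $\Theta'=\{\theta\in\Theta:\|\theta-\vartheta\|\le1/\lambda\}$.

Let WC choose $\theta_t$ to minimize $F_t(\theta)=P[w_t\ell(\theta;\cdot)]+\frac\lambda2\|\theta-\vartheta\|^2$ over $\Theta'$. Strong convexity of $F$ and the two optimality conditions imply
$$
\lambda\|\theta_t-\theta^\circ\|^2\le\langle\nabla F(\theta_t)-\nabla F_t(\theta_t),\theta_t-\theta^\circ\rangle\le\sqrt2\|b_t\|\,\|\theta_t-\theta^\circ\| .
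$$
Also $\lambda\|\theta_t-\theta^\circ\|\le2$. Hence $\lambda^2\|\theta_t-\theta^\circ\|^2\le4H_t$. By (11), a uniformly chosen iterate $\vartheta^+$ satisfies
$$
\mathbb E\|\vartheta^+-\theta^\circ\|^2\le\frac C{\lambda^2}\Big(\frac K{T'}+\frac1{n'}\Big).\tag{12}
$$

Replacing one validation example changes $F$ by a $(2/n')$-Lipschitz function, so it moves $\theta^\circ$ by at most $2/(\lambda n')$. Exchanging that example with an independent copy, as in [15], bounds the expected gap between the test and validation risks of $\theta^\circ$ by the same amount. Therefore, for any fixed $\theta\in\Theta$,
$$
\mathbb ER(\theta^\circ)-R(\theta)\le\frac\lambda2\|\theta-\vartheta\|^2+\frac2{\lambda n'}.\tag{13}
$$

*c) Localization.* Let $\epsilon^2=K/T+1/n$. We may assume $\epsilon\le1/4$. Run phases $k=1,\dots,k_*$, where $k_*=\lfloor\log_2(1/\epsilon)\rfloor$.

Phase $k$ performs (b) with $\lfloor2^{-k}T\rfloor$ rounds, $\lfloor2^{-k}n\rfloor$ unused validation examples and $\lambda_k=4^k\epsilon$. Both counts are at least 4, since $T,n\ge\epsilon^{-2}$. Its center is the previous output $\vartheta_{k-1}$, where $\vartheta_0$ is the center of $\Theta$. Denote its exact minimizer by $\theta_k^\circ$. By (12),
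$$
\mathbb E\|\vartheta_k-\theta_k^\circ\|^2\le C\,8^{-k}.
$$
Let $\theta_0^\circ$ minimize $R$ over $\Theta$, so that this bound also holds for $k=0$. Apply (13) conditionally on the earlier phases, with $\theta=\theta_{k-1}^\circ$. This gives
$$
\mathbb E[R(\theta_k^\circ)-R(\theta_{k-1}^\circ)]\le C\,2^{-k}\epsilon .
$$
These terms sum to at most $C\epsilon$. Finally, $\mathbb E[R(\vartheta_{k_*})-R(\theta_{k_*}^\circ)]\le C\,8^{-k_*/2}\le C\epsilon$. The learner outputs $\vartheta_{k_*}$. ∎

## Appendix D. Proofs of the Lower Bounds

*Proof of Theorem 4.* Let $x=z/\|z\|$ and $\mu=Qx$. For the convex and stationarity bounds, respectively, use
$$
\ell(\theta;z)=-\langle\theta,x\rangle
\qquad\text{and}\qquad
\ell(\theta;z)=\tfrac12\big(\sqrt{1+\|\theta\|^2}-\langle\theta,x\rangle\big).
$$
We construct priors on $Q$, with $P$ fixed, under which $\|\mu\|=\alpha$ and every loss-value estimator $\omega$ in the unit ball satisfies
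$$
\mathbb E\langle\omega,\mu\rangle\le\alpha/2.\tag{14}
$$
For the first loss, (14) makes the excess risk at least $\alpha/2$.

For the second loss, $2\nabla R(\hat\theta)=\hat\theta/\sqrt{1+\|\hat\theta\|^2}-\mu$. Let $\omega$ be the direction of $\hat\theta$, with $\omega=0$ if $\hat\theta=0$. Then
$$
4\|\nabla R(\hat\theta)\|^2\ge\alpha^2-\langle\omega,\mu\rangle_+^2\ge\tfrac\alpha2\big(\alpha-\langle\omega,\mu\rangle\big).
$$
So (14) gives $\mathbb E\|\nabla R(\hat\theta)\|^2\ge\alpha^2/16$. It remains to give two priors, one for each term of the bound.

*a) The number of rounds.* Let $d=4(2T+1)$ and $P=N(0,I_d)$. Draw a uniform unit vector $e$, and let $Q$ be $P$ conditioned on $\langle e,z\rangle\ge s$, where this event has probability $e^{-K}$. The ratio $s/\sqrt K$ is continuous and positive for $K\ge1$ and tends to $\sqrt2$, so $s\ge c\sqrt K$.

By symmetry, $\mu=\alpha e$. The component of $z$ orthogonal to $e$ has squared norm at most $2d$ with probability at least $1/2$. Hence
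$$
\alpha\ge\frac{s}{2\sqrt{s^2+2d}}\ge c\min\{1,\sqrt{K/T}\}.
$$

Let $X$ have columns $\mu,v_1/\|v_1\|,\dots,v_n/\|v_n\|$. Its law is invariant under rotations from the left. Fix the learner's randomness, reveal the whole row $\theta^\top X$ for each query $\theta$, and count $\omega$ as a final query. By Gram–Schmidt, we may take the $2T+1$ queries to be orthonormal.

The successive answers then have the same joint law as the first $2T+1$ rows of $X$. Indeed, given the first $k$ rows, the remaining rows are still rotation invariant. We may thus rotate them, in a way that depends on the first $k$ rows, so that the next query is the next coordinate vector.

Consequently, the projection of $\mu$ onto the span of the queries has expected squared norm $\alpha^2(2T+1)/d=\alpha^2/4$. This span contains $\omega$, which proves (14).

*b) The number of examples.* Let $P$ be uniform on $\{-1,1\}$. Let $Q$ have mean $\pm\alpha$, with a uniform sign and $\alpha=1/(4\sqrt n)$. The two laws of the validation set have KL divergence at most $3n\alpha^2$. Their total variation distance is therefore at most $1/2$, which proves (14). ∎

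*Proof of Proposition 5.* Label the leaves of a binary tree of depth $k$ by $0,\dots,2^k-1$ from left to right. Each internal node independently prefers a uniformly chosen child. Following the preferences from the root leads to a leaf $s$.

Given the preferences, a draw $z\sim Q$ marks the internal nodes independently. With probability $3/4$ a node shows an arrow to its preferred child, and otherwise it is blank.

For a leaf $x$, find the first arrow that the path from the root to $x$ disobeys. Set $g(x;z)=1$ if it points left, $-1$ if it points right, and $0$ if there is none. Set $g=-1$ at negative integers and $g=1$ at integers $x\ge2^k$. Interpolate linearly, and define
$$
\ell(\theta;z)=2^k+\int_0^\theta g(x;z)\,dx .
$$
This loss is nonnegative, with $G=1$ and $L=2$.

We have $R'(s)=0$. The path to any other leaf $x$ first disobeys a preference at the node where it leaves the path to $s$. That node shows its arrow with probability $3/4$, so $R'(x)\,\mathrm{sign}(x-s)\ge1/2$. Hence $|R'(\theta)|\ge1/4$ unless $|\theta-s|<1/2$. It suffices to show that neither kind of learner identifies $s$ with probability above $2/3$.

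Call a node *hidden* if it is blank in all $n$ validation examples. Given the validation set, the preferences at hidden nodes remain uniform. A leaf whose path contains a hidden node therefore has posterior probability at most $1/2$. The path to $s$ has no hidden node with probability $(1-4^{-n})^k$. So a learner with only the validation set succeeds with probability at most $1/2+(1-4^{-n})^k$.

Finally, let $P=(Q+Q')/2$, where $Q'$ is an independent copy of $Q$ with leaf $s'$. Given $P$, the leaves $s$ and $s'$ are exchangeable, and they coincide with probability $2^{-k}$. So a learner with only $P$ succeeds with probability at most $1/2+2^{-k}$. Both bounds are below $2/3$ for large $k$. ∎
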